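# Local Boundedness of Premonotone Operators and Bifunctions by a Choice of Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Alizadeh, Hadjisavvas and Roohi that a premonotone operator on a Banach space is locally bounded in the interior of its domain. The proof rests on one series with random signs, and uses no Baire category, uniform boundedness principle or subdifferentials. The same argument shows that a σ-monotone bifunction on a subset $C$ of a Banach space, lower semicontinuous and quasiconvex in its second variable, is locally bounded from above on $C\times\operatorname{int}C$. This is their theorem on bifunctions with one hypothesis removed.

*Keywords:* Premonotone operator, σ-monotone bifunction, local boundedness, random signs

*Mathematics Subject Classification:* 47H05, 47H04, 49J53

## 1. Introduction

A basic theorem of Rockafellar [9] says that a monotone operator on a Banach space is bounded near each interior point of its domain. Two short routes to it are well known. One goes back to Fitzpatrick, Hess and Kato [6] and applies the uniform boundedness principle along a sequence in the graph. The other, due to Borwein and Fitzpatrick [3], uses the continuity of an auxiliary lower semicontinuous convex function. In both, the main step is delegated to a general theorem. Indeed, Voisei [11] showed that suitable forms of the local boundedness theorem are equivalent to the uniform boundedness principle for functionals.

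Iusem, Kassay and Sosa [7] proved local boundedness for the wider class of premonotone operators in $\mathbb R^n$. Alizadeh, Hadjisavvas and Roohi [2, Corollary 3.11] extended this to Banach spaces by way of bifunctions. From a Baire category lemma of [1], they obtain a theorem on σ-monotone bifunctions that are lower semicontinuous and quasiconvex in the second variable, under an extra hypothesis of boundedness from below [2, Theorem 3.8]. They verify this hypothesis in the convex case by means of subgradients. Finally, they attach a bifunction to the operator and transfer the bound back. The arguments of [3, 6] can also be adapted to premonotone operators, with the same reliance on general theorems, but those papers do not treat quasiconvex bifunctions.

Here both results of [2] are derived directly from a single observation. If all the signs in $\sum_k\pm h_k$ except the $n$-th are reversed, then the midpoint of the old and new sums is $\pm h_n$. Consequently, for at least a quarter of all choices of signs, a measurable quasiconvex function is at least as large at the sum as at $h_n$. This requires no inductive construction and no estimate of the tail of the series. The only tools are the convergence of absolutely convergent series and the coin-tossing measure, and Remark 3.6 shows that the measure can be avoided as well.

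Section 2 contains the definitions. In Section 3 we prove the observation and deduce each theorem in a few lines. The extra hypothesis on bifunctions is never needed, and the proof for operators does not pass through bifunctions. The other results of [2], such as the extension of Veselý's theorem, are not reconsidered.

The ingredients have a history. The reversal of signs is the one behind Lévy's inequalities for symmetric random series (see [8, Chapter 2]). Measure has been used in place of category to prove automatic continuity by Christensen [4] and, for convex functions, by Fischer and Słodkowski [5]. The idea of testing an unbounded sequence in the graph against one well-chosen point comes from [6], which essentially contains the affine case of Lemma 3.1. The closest elementary argument is Sokal's proof of the uniform boundedness principle [10], which chooses signs one at a time. What we add is the use of sign reversal for sequences of quasiconvex functions, and its application to the theorems of [2].

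Throughout, $X$ is a real Banach space with dual $X^*$, $B(x,r)$ is the open ball with center $x$ and radius $r$, and $\mathbb N=\{1,2,\dots\}$. An operator $T:X\to2^{X^*}$ has domain $D(T)=\{x:T(x)\ne\emptyset\}$ and graph $\operatorname{gr}(T)=\{(x,x^*):x^*\in T(x)\}$. It is *locally bounded at* $x_0$ if $\bigcup_{x\in B(x_0,\delta)}T(x)$ is norm bounded for some $\delta>0$.

A real function $f$ on $C\subseteq X$ is *quasiconvex* if $f\le\max\{f(u),f(v)\}$ on every segment $[u,v]$ contained in $C$. The set $C$ need not be convex. Lower semicontinuity (lsc) is understood relative to $C$.

## 2. σ-Monotone operators and bifunctions

The following notions are those of [2]. Premonotonicity originates in [7].

**Definition 2.1.** Let $T:X\to2^{X^*}$ and $\sigma:D(T)\to\mathbb R_+$. The operator $T$ is *σ-monotone* if
$$\langle x^*-z^*,x-z\rangle\ge-\sigma(z)\|x-z\|\qquad\text{for all }(x,x^*),(z,z^*)\in\operatorname{gr}(T).\tag{1}$$
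It is *premonotone* if (1) holds for some such σ.

**Definition 2.2.** Let $C\subseteq X$, $\sigma:C\to\mathbb R_+$ and $F:C\times C\to\mathbb R$.

(i) The bifunction $F$ is *σ-monotone* if
$$F(x,z)+F(z,x)\le\sigma(z)\|x-z\|\qquad\text{for all }x,z\in C.\tag{2}$$

(ii) It is *locally bounded at* $(x_0,y_0)$ if it is bounded from above on the intersection of $C\times C$ with some neighborhood of $(x_0,y_0)$.

**Remark 2.3.** Exchanging the two points shows that $\sigma(z)$ may be replaced by $\min\{\sigma(x),\sigma(z)\}$ in (1) and (2) without changing either notion. No continuity, measurability or local boundedness of σ is assumed.

## 3. Local boundedness

Let $P$ be the coin-tossing probability on the Borel sets of $\Omega=\{-1,1\}^{\mathbb N}$. Thus the coordinates are independent and take each value with probability $1/2$. Reversing the signs in a fixed set of coordinates preserves $P$.

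**Lemma 3.1.** *Let $B=B(y_0,r)$ be a ball in a Banach space. For each $n\in\mathbb N$, let $f_n:B\to\mathbb R$ be quasiconvex and Borel measurable (for instance, lsc), and suppose that $f_n(y_n)>n$ for some $y_n\in B(y_0,2^{-n}r)$. Then there is $z\in B$ such that $f_n(z)>n$ for infinitely many $n$.*

**Proof.** Since $\sum_k\|y_k-y_0\|<r$, the uniformly convergent series
$$Z(\varepsilon)=y_0+\sum_{k=1}^\infty\varepsilon_k(y_k-y_0)$$
defines a continuous map $Z:\Omega\to B$. Consider the Borel sets $A_n=\{\varepsilon:f_n(Z(\varepsilon))>n\}$.

Fix $n$, and let $\varepsilon'$ denote $\varepsilon$ with all signs except the $n$-th reversed. If $\varepsilon_n=1$, then $y_n$ is the midpoint of $Z(\varepsilon)$ and $Z(\varepsilon')$, so quasiconvexity forces $\varepsilon\in A_n$ or $\varepsilon'\in A_n$. Hence
$$\tfrac12=P(\varepsilon_n=1)\le2P(A_n).$$
The decreasing sets $\bigcup_{n\ge m}A_n$ therefore have probability at least $1/4$, and so does their intersection. Take $z=Z(\varepsilon)$ for any $\varepsilon$ in this intersection. □

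**Theorem 3.2.** *Let $C$ be a subset of a Banach space, and let $F:C\times C\to\mathbb R$ be σ-monotone, with $F(x,\cdot)$ lsc and quasiconvex for every $x\in C$. Then $F$ is locally bounded at each point of $C\times\operatorname{int}C$.*

**Proof.** Let $x_0\in C$ and $B=B(y_0,r)\subseteq C$, and suppose that $F$ is not locally bounded at $(x_0,y_0)$. Then there are $x_n\in C$ and $y_n\in B(y_0,2^{-n}r)$ with $x_n\to x_0$ and $F(x_n,y_n)>n$. Lemma 3.1, applied to $f_n=F(x_n,\cdot)$, gives $z\in B$ such that $F(x_n,z)>n$ for infinitely many $n$. But (2) and the lower semicontinuity of $F(z,\cdot)$ at $x_0$ yield
$$\limsup_{n\to\infty}F(x_n,z)\le\sigma(z)\|x_0-z\|-F(z,x_0)<\infty,$$
a contradiction. □

The proof for operators is independent of Theorem 3.2.

**Theorem 3.3.** *Let $X$ be a Banach space. Every premonotone operator $T:X\to2^{X^*}$ is locally bounded at each interior point of $D(T)$.*

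**Proof.** Let $B=B(x_0,r)\subseteq D(T)$ and $\delta_n=2^{-n-1}r$. If $T$ is not locally bounded at $x_0$, there are $(x_n,x_n^*)\in\operatorname{gr}(T)$ with $\|x_n-x_0\|<\delta_n$ and $\delta_n\|x_n^*\|>n$. By the definition of the dual norm, the continuous affine function $f_n=\langle x_n^*,\cdot-x_n\rangle$ exceeds $n$ at some point of $B(x_n,\delta_n)\subseteq B(x_0,2^{-n}r)$. Lemma 3.1 gives $z\in B$ such that $f_n(z)>n$ for infinitely many $n$. But if we fix $z^*\in T(z)$, then (1) yields
$$f_n(z)\le\langle z^*,z-x_n\rangle+\sigma(z)\|z-x_n\|\le2r\bigl(\|z^*\|+\sigma(z)\bigr)$$
for all $n$, a contradiction. □

Taking $\sigma=0$ recovers the classical case.

**Corollary 3.4 (Rockafellar [9]).** *On a Banach space, every monotone operator is locally bounded at the interior points of its domain.*

The proofs are now complete. We close with two remarks, one on the hypotheses and one on the tools.

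**Remark 3.5.** To obtain local boundedness at $(x_0,y_0)\in C\times\operatorname{int}C$, Theorem 3.8 of [2] assumes one thing more than Theorem 3.2. It requires a single $\rho>0$, with $B(y_0,\rho)\subseteq C$, such that $F(y,\cdot)$ is bounded from below on $B(x_0,\rho)\cap C$ for every $y\in B(y_0,\rho)$. Our proof needs a lower bound for only one function $F(z,\cdot)$, along only one sequence tending to $x_0$, and lower semicontinuity provides it.

Theorem 3.2 therefore also contains Proposition 3.6 and Corollaries 3.9 and 3.10 of [2]. These treat finite-dimensional spaces, reflexive spaces and convex $F(x,\cdot)$ by three separate arguments.

**Remark 3.6.** In both theorems the functions $f_n$ are lsc. In that case Lemma 3.1 can also be proved without a measure, at the price of an induction that combines the choice of sign in [10] with the classical nested-ball argument.

Translate so that $y_0=0$, and consider the open sets
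$$U_n=\{w\in B:f_n(w)>n\text{ or }f_n(-w)>n\}.$$
Let $K\subseteq B$ be a closed ball with center $u$ and positive radius. For all large $n$, both points $u\pm y_n$ are interior to $K$. One of them lies in $U_n$, because $y_n$ is the midpoint of $u+y_n$ and $-(u-y_n)$. So $K\cap U_n$ contains a closed ball whose radius is positive and at most half that of $K$. Repeating this with increasing indices $n$ gives nested closed balls, and their common point $w$ lies in infinitely many $U_n$. Then $z=w$ or $z=-w$ has the required property.
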